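# A Quadratic Exponent for Consistency in Interval Probabilistic Timed Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consistency of interval probabilistic timed automata can be decided on the zone graph. For $k$ clocks and largest constant $c$, this graph has $O(c^{k^2})$ states per location, against $O(c^k)$ for the region graph. We show that the quadratic exponent is unavoidable. We use the zone-graph semantics of consistency, in which edges that cannot fire impose no constraint. For every fixed $k\ge4$ and $\varepsilon>0$, no deterministic random access machine decides consistency in time $c^{(k-1)(k-3)-\varepsilon}$ times a polynomial in the input length. This needs no complexity assumption. We also construct consistent specifications of size polylogarithmic in $c$ whose implementations all have $\Omega(c^{(k-1)(k-3)})$ locations. With one more clock and one lower-bound parameter, consistency can require a parameter value of the same order. All three results follow from using a single zone as a read/write memory with quadratically many registers.

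## 1 Introduction

**Motivation.** Timed automata [AD94] have two standard finite abstractions. A region over $k$ clocks is described essentially by $k$ integers, and a zone by about $k^2$. For the classical problems, the larger number does not reflect the complexity of the problem. Reachability [AD94], timed games [MPS95] and probabilistic reachability [KNSS02] can all be solved on the region graph. For fixed $k$ and largest constant $c$, this takes time $c^{O(k)}$ times a polynomial in the input length.

André, Delahaye and Fournier [ADF19] study interval probabilistic timed automata (IℙTAs), whose edges carry intervals of probabilities, and their extension with timing parameters (PIℙTAs). Such a specification is *consistent* if some probabilistic timed automaton implements it. They decide consistency of IℙTAs on the zone graph. They observe that an implementation may have to unfold the specification, and mention a region construction as an alternative to their algorithm. They give no complexity bounds. One may therefore hope that the exponent $k^2$ can be lowered to $O(k)$, both for deciding consistency and for the size of implementations.

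Existing lower bounds do not exclude this. Timed games are EXPTIME-complete [HK99], as is model checking of probabilistic timed automata with two clocks [JLS08], but both problems are solvable on regions. Timed control under partial observation is harder [BDMP03], because a controller must track arbitrary sets of states. An implementation of an IℙTA sees every edge and every reset, so it only tracks one convex zone. We know of no earlier lower bound showing that such a zone makes a problem quadratically harder in the exponent.

**Contribution.** Let $k\geq4$ be fixed and put
$$m=(k-1)(k-3)=k^2-4k+3.$$
Under the zone-graph semantics (Definition 1 and Remark 1), we prove the following.

1. Some consistent $k$-clock IℙTAs, of size polylogarithmic in $c$, have no implementation with fewer than $(c/15k^3)^m$ locations (Theorem 2).
2. Consistency of $k$-clock IℙTAs cannot be decided deterministically in time $c^{m-\varepsilon}$ times a polynomial in the input length, for any $\varepsilon>0$ (Theorem 3).
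3. Some PIℙTAs with $k+1$ clocks and one lower-bound parameter are consistent for large valuations, but for none below $(c/15k^3)^m$ (Theorem 4).

The zone graph gives the exponent $k^2$ for the first two items. The approach of [ADF19] is thus optimal up to the linear term of the exponent. With ten clocks, for instance, there are $O(c^{10})$ regions, while the exponent for consistency lies between 63 and 100.

**Example 1.** Let $\varphi_1,\varphi_2,\varphi_3$ be the times at which three clocks were last reset. Impose the six constraints $\varphi_i-\varphi_j\le10+D_{ij}$, with $0\le D_{ij}\le10$. Chaining two constraints never gives a bound below 20, so all six bounds are attained. The solution set records six independent numbers, although each of its points is determined, up to translation, by two.

The difficulty is to update these numbers. A guard can lower one bound, but no guard or reset raises one bound alone. We make the implementation dictate a new copy of a row and a column of the matrix. Guards catch every entry that it understates, and a checksum catches every entry that it overstates.

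Several ingredients come from earlier work. Wrapping clocks around a period is a standard device [HKPV98], and the checksum is in the spirit of Berger's codes [Ber61]. Unconditional bounds obtained from alternation [CKS81] and a hierarchy theorem go back to Adachi, Iwata and Kasai [AIK84]. To obtain the time bound for random access machines, we adapt the simulation by cyclic circuits of Heath, Kolesnikov and Ostrovsky [HKO23, Hea24]. Our new ingredient is the zone memory of Section 3.

**Outline.** Section 2 recalls the model and the upper bound. Section 3 builds the zone memory. Section 4 derives the lower bounds for IℙTAs, and Section 5 the one for PIℙTAs. Section 6 concludes.

## 2 Preliminaries

### 2.1 Clocks, zones and automata

Let $X=\{x_1,\dots,x_k\}$ be a set of clocks. A *guard* is a conjunction of constraints $x\bowtie d$, with ${\bowtie}\in\{<,\le,\ge,>\}$ and $d\in\mathbb N$. A *zone* is a set of clock valuations defined by bounds on clocks and on differences of clocks. The initial zone $Z_{\rm init}$ consists of the valuations in which all clocks are equal.

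For $\rho\subseteq X$, the zone $\mathrm{post}(Z,g,\rho)$ is obtained by intersecting $Z$ with $g$, resetting $\rho$, and letting time elapse. All our zones are closed under time elapse.

An *IℙTA* $\mathcal I$ has a finite set $Q$ of locations, an initial location $q_0$, and finitely many edges $(q,g,a,\Upsilon)$. Here $g$ is a guard, $a$ is an action, and $\Upsilon$ assigns a closed rational subinterval of $[0,1]$ to each *outcome* $(\rho,q')\in2^X\times Q$. Outcomes that are not listed have interval $[0,0]$. There are no invariants. The edge is *enabled* in $Z$ if $Z$ meets $g$.

A *ℙTA* has probability distributions in place of the interval assignments. A *PIℙTA* may also compare clocks with non-negative rational parameters. A parameter is *lower-bound* if it occurs only in constraints $x\ge\gamma$ or $x>\gamma$.

We write $|\mathcal I|$ for the length of the binary encoding of $\mathcal I$, and $c\ge1$ for its largest guard constant.

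### 2.2 Consistency

**Definition 1 (Implementation).** A ℙTA with initial location $p_0$ *implements* $\mathcal I$ if there is a set $R$ of triples $(p,q,Z)$, containing $(p_0,q_0,Z_{\rm init})$, with the following property. For each $(p,q,Z)\in R$, every edge of $p$ enabled in $Z$ matches some edge of $q$, and every edge of $q$ enabled in $Z$ matches some edge of $p$.

Two edges $(p,g,a,\upsilon)$ and $(q,g,a,\Upsilon)$, with the same guard and action, *match* if there are weights $\theta(\rho,p',q')\ge0$ such that

- $\sum_{q'}\theta(\rho,p',q')=\upsilon(\rho,p')$ for all $\rho,p'$;
- $\sum_{p'}\theta(\rho,p',q')\in\Upsilon(\rho,q')$ for all $\rho,q'$;
- $\theta(\rho,p',q')>0$ implies $(p',q',\mathrm{post}(Z,g,\rho))\in R$.

An IℙTA is *consistent* if it has an implementation.

**Remark 1.** Read literally, [ADF19, Definition 5] also requires edges that can never fire to be matched. Consistency would then ignore the evolution of the clocks. However, the algorithm, the examples and the parametric results of that paper treat such edges as harmless, and identify consistency with consistency of the zone graph [ADF19, Proposition 2]. Definition 1 makes this *zone-graph semantics* explicit. All our results concern it.

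> **$k$-clock consistency problem**
> INPUT: An IℙTA $\mathcal I$ with $k$ clocks.
> PROBLEM: Is $\mathcal I$ consistent?

### 2.3 The consistency game

The positions of the game are pairs $(q,Z)$. From such a position:

1. *Challenger* picks an edge $(q,g,a,\Upsilon)$ enabled in $Z$.
2. *Implementer* picks a distribution within the intervals of $\Upsilon$, and loses if there is none.
3. Challenger picks an outcome $(\rho,q')$ of positive probability, and play moves to $(q',\mathrm{post}(Z,g,\rho))$.

Implementer wins infinite plays and plays in which Challenger has no move. A position is *winning* if Implementer has a winning strategy from it. Algorithm 1 of [ADF19] solves this game by deleting the other positions.

Our machine model is the deterministic word RAM, with the usual instructions and words of length logarithmic in the running time. The next proposition is the result of [ADF19] with its cost made explicit.

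**Proposition 1 (Upper bound).**

1. If $R$ is as in Definition 1 and $(p,q,Z)\in R$, then $(q,Z)$ is winning.
2. $\mathcal I$ is consistent iff $(q_0,Z_{\rm init})$ is winning. This can be decided in time $|\mathcal I|^{O(1)}(4c+3)^{k^2}$. If $\mathcal I$ is consistent, it has an implementation with at most $|Q|(4c+3)^{k^2}$ locations.

*Proof.* For item 1, Implementer plays the distribution $\sum_{p'}\theta(\cdot,p',\cdot)$. Every resulting position again occurs in $R$.

For item 2, call two zones equivalent if they allow the same sequences of guards and resets, with constants at most $c$. Equivalent zones have equivalent successors, and hence the same winner. Classical extrapolation computes in polynomial time a zone that contains $Z$ and lies within the regions meeting $Z$ [Bou04]. This zone is equivalent to $Z$. It is described by $k(k-1)$ bounds on differences and $k$ lower bounds on clocks. Each bound is absent, or is a strict or weak bound in $[-c,c]$. There are therefore at most $(4c+3)^{k^2}$ extrapolated zones, and backward propagation of losing positions gives the time bound.

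Suppose the initial position is winning. Take the winning extrapolated positions as locations, and give each enabled edge a distribution that stays among them. The triples $((q,\hat Z),q,Z)$ with $Z$ equivalent to $\hat Z$ satisfy Definition 1. The converse follows from item 1. ∎

## 3 A zone as a read/write memory

### 3.1 Alternating programs

An *alternating program* has finitely many states and a tape of bits, initially all zero. Each state carries one of these instructions:

- Implementer chooses the next state from a non-empty list;
- Challenger chooses the next state from a list, where an empty list means *stop*;
- *read* a specified bit and branch on its value;
- *flip* a specified bit and go to a specified state;
- *fail*.

A configuration is *safe* if Implementer can avoid *fail* forever from it. The program is safe if its initial configuration is.

**Theorem 1 (Simulation).** Let $k\ge4$, $\ell\ge1$, and let $\Pi$ be an alternating program with at most $m\ell$ bits. In time polynomial in $|\Pi|$, $k$ and $\ell$, one can construct an IℙTA $\mathcal I(\Pi)$ with $k$ clocks and $c\le15k^32^\ell$ that is consistent iff $\Pi$ is safe.

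The rest of this section proves the theorem. Put
$$h=k-1,\qquad S=(h-2)(2^\ell-1).$$
Let $C=2^\lambda$ be the least power of two greater than $S$, and put
$$W=5kC,\qquad M=(k+1)W.$$
Then $2^\ell\le C<2k2^\ell$. All guard constants will lie in $[0,M+W]$, and $M+W\le15k^32^\ell$.

A choice of Implementer is a single edge whose outcomes all have interval $[0,1]$. Its source is winning iff one of its targets is. A choice of Challenger is a family of edges, each with one outcome of interval $[1,1]$. Choice edges have guard *true* and reset nothing, so they leave the zone unchanged.

The location *fail* has one edge, with guard *true* and a single outcome of interval $[\frac12,\frac12]$. Implementer loses there. Every remaining edge has a single outcome of interval $[1,1]$. All edges have distinct actions.

### 3.2 Rounds

We reset the clocks cyclically, in the order $x_1,\dots,x_k$. A *phase set* is a set $\Phi\subseteq\mathbb R^k$ defined by weak integer bounds on differences of coordinates. In particular, every finite maximum of $\varphi_i-\varphi_j$ over $\Phi$ is an integer. The *spread* of $\Phi$ is the supremum of all these differences. We call $\Phi$ *narrow* if its spread is at most $W$.

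A narrow phase set represents the zone
$$Z(\Phi)=\{(\tau-iW-\varphi_i)_{1\le i\le k}\;:\;\varphi\in\Phi,\ \tau\ge kW+\varphi_k\}.$$
Thus $x_i$ was last reset at time $iW+\varphi_i$, and $\tau$ is the current time.

A *round* is a chain of $k$ edges, of which the $i$-th resets $x_i$. By default, its $i$-th guard is $x_i=M$. Define
$$o_{ij}=\begin{cases}(i-j)W&\text{if }j<i,\\ M+(i-j)W&\text{if }j\ge i.\end{cases}$$
We use three kinds of rounds. In the table, $i\neq j$, $|\delta_t|\le W$ for all $t$, $0\le a\le W$ and $|d|\le W$.

| Round | Change to the guards | Intended effect on $\Phi$ |
|---|---|---|
| $\mathsf{Shift}(\delta)$ | guard $t$ becomes $x_t=M+\delta_t$, for each $t$ | translate by $\delta$ |
| $\mathsf{Place}(i,j,a)$ | guard $i$ becomes $o_{ij}-a\le x_j\le o_{ij}+a$ | replace $\varphi_i$ by any value within $a$ of $\varphi_j$ |
| $\mathsf{Cut}(i,j,d)$ | guard $i$ gains the conjunct $x_j\le o_{ij}+d$ | intersect with $\varphi_i-\varphi_j\le d$ |

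**Lemma 1 (Rounds).** Let $\Phi'$ be the intended result of a round on $\Phi$, and suppose both sets are narrow. Then the round transforms $Z(\Phi)$ into $Z(\Phi')$. If $\Phi'$ is empty, the round cannot be completed.

*Proof.* Write the time of the $i$-th edge as $M+iW+\varphi'_i$. At that time, $x_j$ equals $o_{ij}+\varphi'_i-\varphi'_j$ if $j<i$, and $o_{ij}+\varphi'_i-\varphi_j$ if $j\ge i$. The default guard therefore says $\varphi_i'=\varphi_i$. The modified guards say exactly that $\varphi'$ arises from $\varphi$ by the intended effect.

It remains to see that every such pair $(\varphi,\varphi')$ gives non-negative delays. Consecutive edges are separated by $W+\varphi'_{i+1}-\varphi'_i\ge0$. The first edge follows the previous reset of $x_k$ by $2W+\varphi'_1-\varphi_k$. For a shift, $|\varphi'_1-\varphi_k|\le W+|\delta_1|\le2W$. In the other rounds at most one coordinate changes, so narrowness of $\Phi$ or of $\Phi'$ gives $|\varphi'_1-\varphi_k|\le W$. ∎

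The gadget $\mathsf{Check}(\varphi_i-\varphi_j\le d)$ lets Challenger either continue, or take the round $\mathsf{Cut}(j,i,-d-1)$ followed by *fail*. We say that the check *passes* if the inequality holds throughout $\Phi$. If it passes, Challenger gets stuck in that round. Otherwise he reaches *fail*, because the maximum of $\varphi_i-\varphi_j$ is an integer.

### 3.3 Tables

The first $h$ phases hold the data, and $\varphi_k$ is a spare. For a non-negative integer matrix $D=(D_{ij})_{i\ne j\le h}$, let
$$P(D)=\{\varphi\in\mathbb R^h:\varphi_i-\varphi_j\le C+D_{ij}\text{ for all }i\ne j\}.$$

**Lemma 2 (Independence).** Suppose all entries of $D$ lie in $[0,C]$.

1. The maximum of $\varphi_i-\varphi_j$ over $P(D)$ is $C+D_{ij}$.
2. For every $\varphi\in P(D)$, there is a real $z$ with $|z-\varphi_i|\le C$ for all $i$.

*Proof.* For item 1, take $\varphi_i=-\varphi_j=(C+D_{ij})/2$ and set the other coordinates to zero. All other differences are at most $C$. For item 2, take the midpoint of the largest and smallest coordinates, which differ by at most $2C$. ∎

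By item 2, a new coordinate whose difference bounds are all at least $C$ imposes no constraint on the old ones.

We encode a word $w\in\{0,1\}^{m\ell}$ as a table $D^w$. Each of the $h$ rows has $h-1$ entries. The first $h-2$ of them hold $\ell$ bits of $w$ each, in binary. The last one is chosen so that **the row sums to $S$**. All entries lie in $[0,C)$, and there are $h(h-2)=m$ data entries. Put
$$\Phi_w=\{\varphi:(\varphi_1,\dots,\varphi_h)\in P(D^w),\ \varphi_k=\varphi_1\},\qquad Z_w=Z(\Phi_w).$$

**Example 2.** For $k=4$ and $\ell=2$ we have $m=3$, $S=3$ and $C=4$. The word $01\,11\,00$ has rows $(1,2)$, $(3,0)$ and $(0,3)$. Flipping its first bit turns the first row into $(3,0)$. One bound of the zone must increase, and another must decrease.

### 3.4 Reading and writing

**Audits.** The gadget $\mathsf{Audit}(i)$ ends the play, and works as follows.

1. Perform $\mathsf{Place}(k,i,0)$.
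2. For each $j\le h$ with $j\ne i$, Implementer chooses the $\lambda$ bits of a number $d_j\in[0,C)$. Each bit 1, of weight $2^\beta$, shifts both $\varphi_j$ and $\varphi_k$ by $2^\beta$. After these shifts, perform $\mathsf{Check}(\varphi_i-\varphi_j\le C)$.
3. Perform $\mathsf{Check}(\varphi_k-\varphi_i\le S)$, and stop.

**Lemma 3 (Audit).** Suppose $\mathsf{Audit}(i)$ is entered with a non-empty phase set $\Phi$ of spread at most $(4h+1)C$. Let $\mu_{ij}=\max_\Phi(\varphi_i-\varphi_j)-C$.

1. If $\sum_j\mu_{ij}>S$, Implementer loses.
2. If $\Phi=\Phi_w$, Implementer wins exactly by choosing $d_j=D^w_{ij}$ for all $j$.

*Proof.* The audit increases the spread by at most $(h-1)C$. The spread therefore stays at most $5hC<W$, and Lemma 1 applies. The check for $j$ passes iff $d_j\ge\mu_{ij}$. At the end $\varphi_k-\varphi_i=\sum_jd_j$, so the last check passes iff $\sum_jd_j\le S$. This proves item 1. In item 2, Lemma 2 gives $\mu_{ij}=D^w_{ij}$, and these numbers sum to $S$. ∎

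The *main line* of a gadget is followed when Challenger declines all checks and audits. A sequence of Implementer's choices along it is *honest* if every check on the way passes and Implementer can win every audit on offer. Against any other sequence, Challenger wins by taking the first opportunity.

**Reading.** Suppose bit $r$ of the tape is the bit of weight $2^\beta$ in entry $(i,j)$. In $\mathsf{Read}(r)$, Implementer announces a value $b$. Challenger either accepts it and takes exit $b$, or starts a copy of $\mathsf{Audit}(i)$ in which that bit of $d_j$ is fixed to $b$. By Lemma 3, the only honest announcement in $Z_w$ is $w_r$. Both exits leave the zone unchanged.

**Writing.** Let $w'$ be $w$ with bit $r$ flipped. The matrix $\Delta=D^{w'}-D^w$ is zero outside row $i$, and depends only on $r$ and $w_r$.

In a $\mathsf{Slide}$, Implementer shifts both $\varphi_i$ and $\varphi_k$ by an integer of his choice in $[-2C,2C)$. This is done by a shift of $-2C$, followed by optional shifts of $2^0,\dots,2^{\lambda+1}$.

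The gadget $\mathsf{Update}(i,\Delta)$ works as follows.

1. Perform $\mathsf{Place}(k,i,C)$.
2. For each $j\le h$ with $j\ne i$, perform
   - (a) $\mathsf{Slide}$; $\mathsf{Check}(\varphi_i-\varphi_j\le C-\Delta_{ij})$; $\mathsf{Cut}(k,j,C)$;
   - (b) $\mathsf{Slide}$; $\mathsf{Check}(\varphi_j-\varphi_i\le C)$; $\mathsf{Cut}(j,k,C)$.
3. Perform $\mathsf{Slide}$; $\mathsf{Place}(i,k,0)$; $\mathsf{Place}(k,1,0)$.
4. Challenger either exits, or starts $\mathsf{Audit}(a)$ for a row $a$ of his choice.

**Lemma 4 (Update).** When $\mathsf{Update}(i,\Delta)$ is entered in $Z_w$, there is exactly one honest sequence of choices. It leads to the exit in $Z_{w'}$.

*Proof.* Write $D=D^w$ and $D'=D^{w'}$. After step 1 the spread is at most $3C$. There are $2h-1$ slides, and the other operations do not increase the spread. It thus remains at most $(4h+1)C$, so Lemmas 1 and 3 apply.

*The checks.* Let $s$ be the sum of the slides made so far. Until the first placement of step 3, use the coordinates $\psi_i=\varphi_i-s$, $\psi_k=\varphi_k-s$, and $\psi_j=\varphi_j$ otherwise. Slides do not change these coordinates.

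Let $E_{ij}$ be the value of $-s$ at the check in 2(a), and $E_{ji}$ the value of $s$ at the check in 2(b). The two cuts impose
$$\psi_k-\psi_j\le C+E_{ij},\qquad \psi_j-\psi_k\le C+E_{ji}.$$

We claim that, as long as the checks pass, the projection of the phase set onto $(\psi_1,\dots,\psi_h)$ remains $P(D)$. This holds after step 1. While it holds, Lemma 2(1) shows that the check in 2(a) passes iff $E_{ij}\ge D_{ij}+\Delta_{ij}=D'_{ij}$. Likewise, the check in 2(b) passes iff $E_{ji}\ge D_{ji}=D'_{ji}$. All bounds involving $\psi_k$ are then at least $C$. By Lemma 2(2), the next cut preserves the projection, which proves the claim. In particular, the phase set remains non-empty.

*The new phase set.* Suppose all checks pass. Complete $E$ by setting $E_{ab}=D'_{ab}=D_{ab}$ for $a,b\ne i$, and let $F=\min(E,C)$ entrywise. Then $F\ge D'$.

Step 3 discards the old coordinate $i$ and puts coordinate $k$ in its place. The new projection onto the first $h$ coordinates is therefore a set $U$, translated in coordinate $i$ by the final value of $s$. We have
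$$P(F)\subseteq U\subseteq P(E).\tag{1}$$
The right inclusion expresses the cuts and the unchanged constraints. For the left inclusion, all bounds involving the discarded coordinate are at least $C$. Lemma 2(2) therefore supplies a value for it at each point of $P(F)$.

*The audits.* By (1) and Lemma 2(1), the quantities $\mu$ of Lemma 3 satisfy
$$\mu_{ij}\ge F_{ij}+s,\qquad\mu_{ji}\ge F_{ji}-s,\qquad\mu_{ab}\ge F_{ab}\qquad(j,a,b\ne i).$$
If the sequence is honest, every row of $\mu$ sums to at most $S$. When we add all rows, the terms in $s$ cancel, and we get
$$\sum F\le hS=\sum D'.$$
Hence $F=D'$. Since all entries of $D'$ are below $C$, also $E=D'$. Row $i$ now gives $(h-1)s\le0$, and any other row gives $-s\le0$. So $s=0$. These conditions determine every slide.

Conversely, Implementer can achieve $E=D'$ and a final $s=0$. All required values of $s$ lie in $(-C,C)$, so the required slides are available. All checks then pass, and (1) shows that step 3 produces $\Phi_{w'}$. Implementer wins every audit by Lemma 3(2). ∎

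### 3.5 Proof of Theorem 1

The automaton starts with edges guarded by $x_1=(i-1)W$ and resetting $x_i$, for $i=2,\dots,k$. They produce the phase set in which all coordinates are equal. It then performs $\mathsf{Place}(i,1,2C)$ for $i=2,\dots,h$, followed by $\mathsf{Cut}(i,j,C+D^{0\cdots0}_{ij})$ for all $i\ne j\le h$. The spread never exceeds $4C$, and the resulting zone is $Z_{0\cdots0}$.

Each state of $\Pi$ becomes a location. Choices and *fail* are translated directly. A read becomes a copy of $\mathsf{Read}$. A flip becomes a copy of $\mathsf{Read}$, followed at each exit by the appropriate $\mathsf{Update}$. Each instruction other than a choice costs $O(k^3\lambda)$ edges, so the construction is polynomial.

Suppose $\Pi$ is safe. Implementer follows a safe strategy and plays honestly inside the gadgets. Whenever play reaches a program state with tape content $w$, the zone is $Z_w$. He survives every check and audit, and therefore wins.

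Suppose $\Pi$ is not safe. Challenger follows a strategy forcing *fail*, and stays on the main line while Implementer is honest. Either play reaches *fail* in this way, or Implementer is dishonest in some gadget and loses there. Proposition 1 completes the proof. ∎

## 4 Lower bounds for IℙTAs

### 4.1 The size of implementations

**Theorem 2.** For all $k\ge4$ and $\ell\ge1$, there is a consistent $k$-clock IℙTA, of size polynomial in $k$ and $\ell$ and with $c\le15k^32^\ell$, all of whose implementations have at least $2^{m\ell}\ge(c/15k^3)^m$ locations.

*Proof.* Let $\Pi$ first ask Challenger, for each of the $m\ell$ bits, whether to flip it. It then passes through states $q_1,\dots,q_{m\ell}$ and stops. State $q_r$ reads bit $r$ and continues to the next state whatever its value. This program is safe, so $\mathcal I(\Pi)$ is consistent. Let $R$ witness an implementation.

Fix a word $w$. From any triple of $R$, each enabled edge of the specification has an outcome leading to another triple of $R$. Follow the main lines in this way, choosing the flips that write $w$. All positions visited are winning by Proposition 1, so Implementer's choices on this path are honest. We obtain a location $p_w$ with $(p_w,q_1,Z_w)\in R$. It suffices to show that $p_w$ determines $w$.

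Suppose $(p,q_r,Z_w)$ and $(p,q_r,Z_{w'})$ are both in $R$. The only edge of $q_r$ is the announcement of $\mathsf{Read}(r)$, which has guard *true*. It matches some edge of $p$ for the first triple. That edge is also enabled in $Z_{w'}$, so it matches the announcement for the second triple too. Take a target $p'$ of that edge with positive probability.

Let $q_{r,b}$ be the location reached by announcing $b$. Then $R$ contains $(p',q_{r,b},Z_w)$ and $(p',q_{r,b'},Z_{w'})$ for some $b,b'$. Both positions are winning, so $b=w_r$ and $b'=w'_r$.

The accepting edge of $q_{r,b}$ matches an edge of $p'$ with guard *true*. For the second triple, this edge must match an edge of $q_{r,b'}$. As all actions are distinct, $b=b'$. Any target $p''$ of this edge with positive probability is then related to the next program state in both zones. By induction on $r$, $p_w=p_{w'}$ implies $w=w'$. ∎

### 4.2 From random access machines to alternating programs

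The usual simulation of time by alternating space [CKS81] loses a constant factor in the space, which would spoil our leading coefficient. We need a simulation without this loss. Steps 1 and 2 below adapt the single-use memory and the online routing of [HKO23, Hea24]. We give the details because the addresses must be updated in place.

**Lemma 5.** Let $A$ be a language decidable in time $O(2^n)$. From a word $x$ of length $n$, one can compute in polynomial time an alternating program with $n+O(\log n)$ bits that is safe iff $x\notin A$.

*Proof.* **Step 1: reading each address once.** We describe the computation on $x$ by strings $\sigma_0,\dots,\sigma_{T-1}$ of polynomial length, where $T=2^{N-1}$ and $N=n+O(\log n)$. They have the following properties.

- Each $\sigma_t$ contains an $N$-bit address $a_t$, and these addresses are pairwise distinct.
- Either $a_t\le t$, and we put $\alpha_t=\sigma_{a_t}$; or $a_t=T+t$, and we put $\alpha_t=0$.
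- $\sigma_{t+1}=\mathrm{next}(\sigma_t,\alpha_t)$. The string $\sigma_0$ and a circuit for $\mathrm{next}$ are computable in polynomial time.
- A designated bit of $\sigma_{T-1}$ is 1 iff $x\in A$.

To obtain them, represent the memory as a binary trie of depth $O(n)$, with null pointers for subtrees containing only zeros. Each trie node is a record stored in some $\sigma_t$, and the pointer to it is $t$. The current string also holds $x$, the registers, the time, the root pointer and a buffer for one branch.

To access memory, read the relevant branch into the buffer and execute the instruction. Then emit fresh copies of the nodes of that branch from the bottom up, one per step. The old records are no longer referenced, so none is read twice. Steps that need no record use the address $T+t$. One instruction costs $O(n)$ steps. We load the input by $n$ initial writes, and idle after termination.

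**Step 2: routing the reads.** For $0\le j\le N$, let $i_j(t)$ count the times $t'<t$ for which $a_{t'}$ and $a_t$ agree on their first $j$ bits. Since the addresses are distinct, $i_j(t)<2^{N-j}$. Let $z_j(t)$ be the first $j$ bits of $a_t$, followed by $i_j(t)$ written on $N-j$ bits. Each map $z_j$ is injective, with $z_0(t)=t$ and $z_N(t)=a_t$.

A *site* is a label together with an $N$-bit word. Request $t$ visits the *checkpoints* $(j,z_j(t))$ in order. To pass from $z_j(t)$ to $z_{j+1}(t)$, it overwrites the last $N-j$ bits one by one, starting with the least significant. After $e$ such steps, with $0<e<N-j$, its label is $(j,d,e)$, where $d$ is bit $j+1$ of $a_t$.

No site lies on two routes. For checkpoints, this is the injectivity of $z_j$. Suppose requests $t<t'$ share a site labelled $(j,d,e)$. Their addresses agree on the first $j+1$ bits, and their ranks $i_j$ agree outside the last $e$ bits. Hence
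$$0<i_{j+1}(t')-i_{j+1}(t)\le i_j(t')-i_j(t)<2^e.$$
The last $e$ bits of their new ranks therefore differ, a contradiction.

We introduce four families of variables, with these intended values.

- $\mathrm{State}(t)$ is $\sigma_t$.
- $\mathrm{Packet}(v)$, for a site $v$ on the route of $t$, is $a_t$ together with the word of the next checkpoint, if there is one.
- $\mathrm{Answer}(v)$, for such a site, is $\alpha_t$. At any checkpoint $(N,a)$, it is $\sigma_a$ if $a<T$, and 0 otherwise.
- $\mathrm{Count}(j,ui)$, for $j<N$ and a $j$-bit prefix $u$, is a pair of numbers. Among the first $i$ requests with prefix $u$, they count those whose next bit is 0 and those whose next bit is 1.

The values are derived by the following rules.

1. $\mathrm{State}(0)=\sigma_0$. For $t+1<T$, $\mathrm{State}(t+1)$ is computed from $\mathrm{State}(t)$ and $\mathrm{Answer}(0,t)$.
2. $\mathrm{Count}(j,z)=(0,0)$ if the last $N-j$ bits of $z$ are zero. Otherwise it is computed from $\mathrm{Count}(j,z-1)$ and $\mathrm{Packet}(j,z-1)$.
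3. $\mathrm{Packet}(0,t)$ is computed from $\mathrm{State}(t)$ and $\mathrm{Count}(0,t)$. At any other site $v$, it is computed from a packet whose next site is $v$. If $v$ is a checkpoint other than the last, $\mathrm{Count}(v)$ is a second premise and supplies the new rank.
4. $\mathrm{Answer}(N,a)$ is $\mathrm{State}(a)$ if $a<T$, and 0 otherwise. At any other site $v$, it is copied from $\mathrm{Answer}(v')$, provided that $\mathrm{Packet}(v)$ has next site $v'$.

The routes are disjoint, so induction on derivations shows that a variable can only receive its intended value. Induction on $t$ shows that every $\mathrm{State}(t)$ is derived. Indeed, the counts needed by request $t$ involve only earlier requests, and its answer is either zero or an already derived state.

Each variable is named by one of polynomially many labels and an $N$-bit word. There are polynomially many rule schemes, each with at most two premises. The word of a premise is obtained from that of the conclusion by doing nothing, setting one bit, or subtracting 1 modulo $2^N$. Each scheme has a circuit of polynomial size. From the word of the conclusion and the values of the premises, this circuit computes whether the scheme applies and what value it gives.

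**Step 3: the program.** Challenger defends claims of the form "this variable has a derived value, whose $e$-th bit is $b$". The word naming the variable is on the tape. Its label, $e$ and $b$ are in the program state.

Challenger chooses a rule scheme. Implementer then disputes one of three things:

- that a particular premise has a value;
- that the circuit declares the scheme applicable;
- that the $e$-th bit of the value computed by the circuit is $b$.

In the first case, Challenger names the first bit of the premise. The tape is changed to the word of that premise, and play continues with this claim.

In the other cases, play descends through the circuit. At each gate, Challenger names input values that yield the claimed output, and Implementer selects one of them. At a constant or a bit of the tape, the program goes to *fail* if the claim is true, and stops otherwise. At a bit of a premise, it updates the tape and continues with the corresponding claim. All tape updates are done in place, with $O(N)$ states each.

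If a claim is true, Challenger forces *fail* by following a derivation. For the converse, use induction on the number of moves he needs to force *fail*. The first kind of dispute shows that all premises have values, and these values are unique. Every gate claim that he can win is then true for these values, so the original claim is true.

The program begins by writing $T-1$ on the tape and claiming that the designated bit of $\mathrm{State}(T-1)$ is 1. It has $N$ bits and polynomially many states. It is unsafe iff $x\in A$. ∎

### 4.3 The cost of deciding consistency

We use the time hierarchy theorem in the following form: for every $\eta<1$, some language is decidable in time $O(2^n)$ but not in time $O(2^{\eta n})$. This follows from the theorem of Cook and Reckhow [CR73], since their logarithmic-cost RAM and the word RAM simulate each other with polylogarithmic overhead.

**Theorem 3.** Let $k\ge4$, $\varepsilon>0$ and $\kappa\ge0$ be fixed. No deterministic RAM solves the $k$-clock consistency problem in time
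$$O\bigl(|\mathcal I|^\kappa\,c^{(k-1)(k-3)-\varepsilon}\bigr).$$

*Proof.* Suppose such a machine exists. We may assume $\varepsilon<m$. Let $A$ be any language decidable in time $O(2^n)$.

Given $x$, build the program $\Pi$ of Lemma 5, with $N=n+O(\log n)$ bits. Apply Theorem 1 with $\ell=\lceil N/m\rceil$. This takes polynomial time and gives
$$|\mathcal I(\Pi)|=n^{O(1)},\qquad c\le2^{n/m}\,n^{O(1)}.$$
The automaton is consistent iff $x\notin A$. So $A$ is decidable in time $2^{(1-\varepsilon/m)n}\,n^{O(1)}$. This contradicts the hierarchy theorem for $\eta=1-\varepsilon/(2m)$. ∎

**Remark 2.** For fixed $k$, the region graph has size $O(|\mathcal I|\,c^k)$. Since $k(k-4)<m$, consistency cannot be decided even in time $O((|\mathcal I|\,c^k)^{k-4})$. In particular, no algorithm runs in time polynomial in the size of the region graph with a degree independent of $k$. This applies to any normalisation by regions.

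## 5 A lower bound for PIℙTAs

Without probabilities, the cut-offs of Bozzelli and La Torre [BL09] for integer lower-bound parameters are derived from the number of regions. For consistency, the quadratic exponent appears in the parameter values as well.

**Theorem 4.** For all $k\ge4$ and $\ell\ge1$, there is a PIℙTA with $k+1$ clocks and a single, lower-bound parameter $\gamma$ such that:

- its size is polynomial in $k$ and $\ell$, and $c\le15k^32^\ell$;
- it is consistent for all sufficiently large values of $\gamma$;
- it is inconsistent for every value $\gamma\le2^{m\ell}$.

*Proof.* Let $\Pi$ repeatedly increment an $m\ell$-bit counter. Each increment reads and flips the bits in order, until it has flipped a zero. On overflow, $\Pi$ stops in a state $q_f$. Add to $\mathcal I(\Pi)$ a clock $y$ that is never reset. Add also an edge from $q_f$ to *fail*, with guard $x_1=M\wedge y\ge\gamma$.

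No other edge tests $y$, so the analysis of the gadgets is unchanged. Implementer must play honestly. There is then a unique path to $q_f$, and Challenger can follow it. This path is finite and contains at least $2^{m\ell}$ rounds.

In each round, $|\varphi'_1-\varphi_1|\le2W$. Consecutive resets of $x_1$ are therefore between $M-2W\ge1$ and $M+2W$ time units apart. On arrival at $q_f$ we have $x_1=(k-1)W$, so one can wait until $x_1=M$. At that moment, $2^{m\ell}\le y\le B$ for some finite $B$ that does not depend on the run.

The new edge is thus enabled if $\gamma\le2^{m\ell}$, and Challenger wins. It is disabled if $\gamma>B$, and honest play wins. ∎

**Remark 3.** The procedure given for [ADF19, Theorem 3] fixes one support for each edge, and then asks whether some valuation avoids the inconsistent edges. In the automaton above, the read of the lowest bit is visited with both values of that bit. Every fixed choice of supports therefore lets Challenger reach *fail* without using the parametric edge. The procedure reports that no valuation is consistent, although all large ones are. Under the zone-graph semantics, it must be changed to allow implementations with memory. This does not refute the decidability statement itself, which we have not used.

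## 6 Conclusion

For $k\ge4$ clocks and under the zone-graph semantics, consistency has an exponent between $(k-1)(k-3)$ and $k^2$ in the largest constant. This holds both for deterministic time and for the number of locations of an implementation. With one more clock, the same lower bound holds for the value of a lower-bound parameter.

**Discussion.** The constructions use only closed guards and at most one reset per edge. Their intervals are $[0,1]$ and $[1,1]$, apart from one inconsistent edge. The cost therefore does not come from arithmetic on probabilities. It arises because an implementation chooses its probabilities from the discrete history, without reading the clocks. One choice must suit all valuations of a zone, and Section 3 shows that almost all entries of that zone can matter.

**Future works.** Our bounds leave a gap of $4k-3$ in the exponent, and give nothing for two or three clocks. Closing the gap would require understanding how much of a zone can be rewritten without a spare clock and row checksums. It would also be useful to find natural restrictions on resets under which the exponent becomes linear.

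## References

- **[AD94]** R. Alur, D. L. Dill. A theory of timed automata. *Theoretical Computer Science* 126, 1994.
- **[ADF19]** É. André, B. Delahaye, P. Fournier. Consistency in parametric interval probabilistic timed automata. *Journal of Logical and Algebraic Methods in Programming*, doi:10.1016/j.jlamp.2019.04.007. Author version, 2019.
- **[AIK84]** A. Adachi, S. Iwata, T. Kasai. Some combinatorial game problems require $\Omega(n^k)$ time. *Journal of the ACM* 31, 1984.
- **[BDMP03]** P. Bouyer, D. D'Souza, P. Madhusudan, A. Petit. Timed control with partial observability. *CAV*, 2003.
- **[Ber61]** J. M. Berger. A note on error detection codes for asymmetric channels. *Information and Control* 4, 1961.
- **[BL09]** L. Bozzelli, S. La Torre. Decision problems for lower/upper bound parametric timed automata. *Formal Methods in System Design* 35, 2009.
- **[Bou04]** P. Bouyer. Forward analysis of updatable timed automata. *Formal Methods in System Design* 24, 2004.
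- **[CKS81]** A. K. Chandra, D. C. Kozen, L. J. Stockmeyer. Alternation. *Journal of the ACM* 28, 1981.
- **[CR73]** S. A. Cook, R. A. Reckhow. Time bounded random access machines. *Journal of Computer and System Sciences* 7, 1973.
- **[Hea24]** D. Heath. Parallel RAM from cyclic circuits. *SODA*, 2024. arXiv:2309.05133.
- **[HK99]** T. A. Henzinger, P. W. Kopke. Discrete-time control for rectangular hybrid automata. *Theoretical Computer Science* 221, 1999.
- **[HKO23]** D. Heath, V. Kolesnikov, R. Ostrovsky. Tri-state circuits: a circuit model that captures RAM. *CRYPTO*, 2023.
- **[HKPV98]** T. A. Henzinger, P. W. Kopke, A. Puri, P. Varaiya. What's decidable about hybrid automata? *Journal of Computer and System Sciences* 57, 1998.
- **[JLS08]** M. Jurdziński, F. Laroussinie, J. Sproston. Model checking probabilistic timed automata with one or two clocks. *Logical Methods in Computer Science* 4(3), 2008.
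- **[KNSS02]** M. Kwiatkowska, G. Norman, R. Segala, J. Sproston. Automatic verification of real-time systems with discrete probability distributions. *Theoretical Computer Science* 282, 2002.
- **[MPS95]** O. Maler, A. Pnueli, J. Sifakis. On the synthesis of discrete controllers for timed systems. *STACS*, 1995.
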